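# A Tight Concentration Inequality for Multiple Means Based on the Number of Memory Writes

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Ribeiro and Vignatti bound the error of $k$ empirical means through the number of estimators that the sample updates. This paper determines how far that idea extends when the estimators are kept in a data structure and only memory writes are counted. Suppose that a deterministic structure with cells of $w\ge\log_2(n+1)$ bits returns each running sum exactly by reading $q$ cells, and is observed to make $K$ writes on $n$ i.i.d. samples from $[0,1]^k$. We prove that, with probability at least $1-\delta$, all $k$ errors are $O(\sqrt{(\Phi+\ln(1/\delta))/n})$, where*

$$\Phi=q\left(\ln\left(2+\frac Kn\right)+\sqrt w+\frac{w}{\ln(2+n/(qw))}\right).$$

*For every $q\ge2$ and every budget of at least two writes per sample, explicit structures match this bound up to a constant factor whenever it is below $1$. In particular, with $\Theta(\log n)$-bit cells, two reads per query and two writes per sample on average, the worst possible error has order $(\ln n)^{1/4}/\sqrt n$.*

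## 1. Introduction

Sampling algorithms often estimate a very large number $k$ of means from the same $n$ observations, and need error guarantees that do not deteriorate with $k$. One source of such guarantees is the work that the algorithm performs. [Ribeiro and Vignatti] count the updates $K_a$ made to the estimators and give a confidence radius of order $\sqrt{\ln(K_a/\delta)/n}$. Sparse updates also underlie the sample bounds for betweenness centrality in terms of the maximum or average path length [Riondato and Kornaropoulos 2016, Pellegrina and Vandin 2023]. Sharp dimension-free bounds in terms of the true means are known as well [Cohen and Kontorovich 2023, Blanchard and Voráček 2024].

The metric $K_a$ measures the work of one implementation, an array with a counter for each estimator. Other implementations can be far cheaper. For example, suppose that we sample from $M\ge4$ points and estimate the probability of every two-point set. Then $K_a\ge n(M-1)$, yet one counter per point gives one write per sample and two reads per estimate. This raises the question of whether every cheap implementation certifies a small error, and how small. The closest result we know is that of [Larsen 2014], which bounds combinatorial discrepancy through update and query times. It concerns oblivious linear structures with bounded coefficients, and its bound is polynomial in the update time.

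We answer the question for deterministic, exact data structures in the cell-probe model [Yao 1981]. Theorem 1 replaces $K_a$ by the observed number $K$ of memory writes. The structure may be adaptive and nonlinear, and the bound depends neither on $k$ nor on the size of the memory. Read in the other direction, it is a lower bound on the number of writes that any such structure must make on a random input. Theorem 2 gives matching examples when a query may read at least two cells and the budget is at least two writes per sample. Corollary 3 then determines the largest VC dimension that these resources can support, up to constants and truncation at $n$.

The answer contains an unexpected term, the square root of the cell size. Take $\Theta(\log n)$-bit cells, a constant number $q\geq 2$ of reads, and $K=tn$ writes with $t\ge2$. The direct analogue of $\ln K_a$ would be $\ln t+\ln n$. The correct quantity is $\ln t+\sqrt{\ln n}$: the dependence on $n$ can be reduced this far and no further.

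## 2. Definitions

Let $\mathcal Y\subset[0,1]^k$ be a finite set of possible observations. Let $Y_1,\dots,Y_n$ be i.i.d. in $\mathcal Y$, with $Y_j=(X_1^{(j)},\dots,X_k^{(j)})$. Write $Z_i=\frac1n\sum_{j=1}^nX_i^{(j)}$ and $\mu_i=\mathbb EZ_i$.

A *$(q,w)$-structure* for $\mathcal Y$ has any number of cells of $w$ bits, with fixed initial contents. It supports two deterministic operations, for every sequence of $n$ elements of $\mathcal Y$.

- An *insertion* receives the next observation and changes some cells. It may depend arbitrarily on the observations received so far.
- A *query* for $i$, made after $p\le n$ insertions, reads at most $q$ cells and returns $\sum_{j\le p}X_i^{(j)}$ exactly. Formally, it is a decision tree of depth at most $q$ that depends only on $i$ and $p$.

We assume throughout that $q\ge1$ and $w\ge\log_2(n+1)$, so that a cell can hold a count. The metric is

$$K=\sum_{j=1}^n\#\{\text{cells changed by the }j\text{-th insertion}\}.\tag{1}$$

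For example, with $0/1$ observations, the array of $k$ counters has $q=1$, and $K$ is the metric $K_0$ of [Ribeiro and Vignatti]. For $t\ge0$, define

$$\Phi(t)=q\left(\ln(2+t)+\sqrt w+\frac{w}{\ln(2+n/(qw))}\right).\tag{2}$$

For $v\in\mathbb R^n$ and nonempty $J\subseteq[n]$, we write $\|v\|_J=\frac1{|J|}\sum_{j\in J}|v_j|$ and $\|v\|=\|v\|_{[n]}$.

## 3. Results

**Theorem 1.** *There is an absolute constant $C$ such that, for every $(q,w)$-structure for $\mathcal Y$, every distribution on $\mathcal Y$ and every $\delta\in(0,1)$,*

$$\Pr\left(\max_{i\le k}|Z_i-\mu_i|>C\sqrt{\frac{\Phi(K/n)+\ln(1/\delta)}{n}}\right)\le\delta,$$

*where $K$ is given by Equation 1 on the same sample $Y_1,\dots,Y_n$.*

*Proof.* The statistical tools are symmetrization [Vapnik and Chervonenkis 1971] and chaining [Dudley 1978]. Between them we show that many well-separated estimators force many writes. That part borrows the division of updates into time intervals [Fredman and Saks 1989], the simulation of queries by short messages [Miltersen et al. 1998], and the encoding of probes as a set [Pătraşcu and Thorup 2006]. It also uses an anti-concentration bound of [Halász 1977], in a form found in [Ferber et al. 2022], whose short proof we include.

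*Step 1: symmetrization.* We prove that there is an absolute constant $C_0$ such that, for each fixed $t\ge0$ and $G=\Phi(t)$,

$$\Pr\left(K\le tn,\ \max_i|Z_i-\mu_i|>C_0\sqrt{G/n}\right)\le e^{-G}.\tag{3}$$

To deduce the theorem, apply (3) with $G=l+\ln(1/\delta)$ for every integer $l\ge\Phi(0)$. The failure probabilities sum to at most $\delta$. Outside these events, use $l=\lceil\Phi(K/n)\rceil\le2\Phi(K/n)$.

Put $x=n/G$. We may assume that $x$ exceeds a large absolute constant, since otherwise (3) is trivial for large $C_0$. In particular, $1\le q\le G\le n\le2^w$.

Let $Y_1',\dots,Y_n'$ be an independent sample, with means $Z_i'$. It is never inserted into the structure. For each $i$, Chebyshev's inequality gives $|Z'_i-\mu_i|\le1/\sqrt n$ with probability at least $3/4$. Conditioning on the first sample and choosing its worst coordinate, we see that (3) holds with $C_0=C_1+1$ if

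$$\Pr\left(K\le tn,\ \max_i|Z_i-Z_i'|>C_1\sqrt{G/n}\right)\le\tfrac34e^{-G}.\tag{4}$$

We generate the two samples in three stages:

1. Draw $n$ independent pairs of independent observations.
2. Put the pairs in a uniformly random order $(U_1,V_1),\dots,(U_n,V_n)$.
3. Draw independent fair bits $\xi_j$. Set $(Y_j,Y_j')=(U_j,V_j)$ if $\xi_j=1$, and $(Y_j,Y_j')=(V_j,U_j)$ otherwise.

Define the *column* $D_i\in[-1,1]^n$ by $D_{ij}=(U_j-V_j)_i$. Then

$$X_i^{(j)}=(V_j)_i+\xi_jD_{ij},\qquad Z_i-Z_i'=\frac1n\sum_{j=1}^n(2\xi_j-1)D_{ij}.$$

The distances $\|D_i-D_{i'}\|$ depend only on the first stage.

*Step 2: parameters.* Let $A=2^{12}$, $y=qw/G$ and $L=\lceil e^{16+y/8}\rceil$. The second term of (2) gives $y\le\sqrt w\le G/q$. The third gives $y\le\ln(2+x/y)$, and hence $y\le\ln(2+x)$, as is seen by treating $y\geq1$ and $y<1$ separately. Therefore

$$\ln L\le18G/q,\qquad L\le e^{17}(2+x)^{1/8}.\tag{5}$$

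Fix an integer $1\le\ell\le\ell^*=\lfloor\frac12\ln x\rfloor$, and set

$$\alpha=e^{-\ell},\qquad r=\lceil AG\ell\rceil,\qquad N=\lceil16L(5e/\alpha)^r\rceil,$$

$$u=\lceil224r\ell/\alpha\rceil,\qquad m=Lu,\qquad s=\lceil4(2+t)m\rceil.$$

Let $T$ be the number of subsets of $[s]$ with at most $q$ elements. These parameters satisfy

$$\ln N\le5r\ell\le10AG\ell^2,\qquad m\le n,\qquad T\le e^r.\tag{6}$$

The first bound follows from $\ln(32L)\le r$ and $\ln(5e/\alpha)\le4\ell$. The second holds for large $x$, because (5) and $1/\alpha\le\sqrt x$ give $m/n=O(x^{-3/8}\ln^2x)$. For the third, $s\ge q$ gives

$$\ln T\le q\ln\frac{es}{q}\le q\ln\left(6200A\,(2+t)\,L\,\frac Gq\,\ell^2e^\ell\right)\le41G\ell\le r.$$

Here we used $q\ln(2+t)\le G$, $q\ln L\le18G$ and $q\ln(G/q)\le G$.

Let $P_\ell$ be the event that some set $F\subseteq[k]$ of size $N$ has $\|D_i-D_{i'}\|\ge\alpha$ for all distinct $i,i'\in F$. On this event, take the lexicographically first such $F$. Both $P_\ell$ and $F$ are determined by the first stage. Steps 3 to 5 prove that

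$$\Pr(P_\ell,\ K\le tn)\le4e^{-3r}.\tag{7}$$

Cut the insertions into $\lfloor n/m\rfloor$ consecutive *windows* of length $m$, ignoring the remainder. Cut each window into $L$ *groups* of length $u$. A window is *regular* if $\|D_i-D_{i'}\|_J\ge\alpha/2$ for each of its groups $J$ and all distinct $i,i'\in F$. Regularity is determined by the first two stages. A window is *cheap* if its insertions make at most $s$ writes.

In Steps 3 and 4 we fix the first two stages, a regular window $W$, and all bits $\xi_j$ preceding $W$. Probabilities refer to $\xi=(\xi_j)_{j\in W}$. At the end of $W$, the answer to query $i$ is a fixed constant plus

$$S_i(\xi)=\sum_{j\in W}\xi_jD_{ij}.$$

*Step 3: the sums are hard to predict.* Fix $F'\subseteq F$ with $|F'|\ge4L(5/\alpha)^r$, and fix any function $g:F'\to\mathbb R$. Let $E$ be the event that $S_i(\xi)=g(i)$ for at least half of the $i\in F'$. We claim that

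$$\Pr(E)\le(16/L)^{r/2}.\tag{8}$$

Call a tuple of indices *free* if its columns are linearly independent when restricted to each of the $L$ groups. On a group $J$, the columns of $F$ are $\alpha/2$-separated points in the unit ball of $\|\cdot\|_J$. Comparing volumes shows that a subspace of dimension at most $r$ contains at most $(1+4/\alpha)^r\le(5/\alpha)^r$ of them. Thus at most a quarter of the indices in $F'$ fail to extend a given free tuple of length less than $r$.

Draw $i_1,\dots,i_r$ independently and uniformly from $F'$. If $\xi\in E$, each draw has conditional probability at least $1/4$ of keeping the tuple free and satisfying $S_i(\xi)=g(i)$. Averaging over $\xi$ gives

$$4^{-r}\Pr(E)\le\max_{(i_1,\dots,i_r)\text{ free}}\ \max_{z\in\mathbb R^r}\ \Pr\Big(\sum_{j\in W}\xi_ja_j=z\Big),$$

where $a_j=(D_{i_1j},\dots,D_{i_rj})$.

For a free tuple, the $b$-th group contains a set $J_b$ of $r$ indices whose vectors $a_j$ are linearly independent. Let $\chi$ be a Haar-random character of the discrete additive group generated by all the $a_j$. The variables $\chi(a_j)$, $j\in J_b$, are independent and uniform on the unit circle, because all their nontrivial mixed moments vanish. Fourier inversion and Hölder's inequality give

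$$
\begin{aligned}
\Pr\Big(\sum_{j\in W}\xi_ja_j=z\Big)
&\le\mathbb E_\chi\prod_{b=1}^L\prod_{j\in J_b}\left|\frac{1+\chi(a_j)}2\right|\\
&\le\prod_{b=1}^L\left(\mathbb E_\chi\prod_{j\in J_b}\left|\frac{1+\chi(a_j)}2\right|^L\right)^{1/L}\\
&=\left(\int_{-1/2}^{1/2}\cos^L(\pi\theta)\,d\theta\right)^r\le L^{-r/2}.
\end{aligned}
$$

The last inequality uses $\cos(\pi\theta)\le e^{-\pi^2\theta^2/2}$ on this interval. This proves (8).

*Step 4: a cheap window makes many sums predictable.* The memory before $W$ is fixed. Let $R(\xi)$ be the set of cells whose contents are different after $W$. If $\xi$ makes the window cheap, then $|R(\xi)|\le s$.

Give each cell $c$ a *bucket* $h(c)\in[s]$ and a *fingerprint* $\varphi(c)\in[16q]$, all independent and uniform. For $B\subseteq[s]$, define

$$\Delta(\xi,B)=\{(h(c),\varphi(c),\text{new content of }c):c\in R(\xi),\ h(c)\in B\}.$$

A query can be *simulated* from any set $\Delta$ of such triples. When it reads $c$, we supply the content of the first triple of $\Delta$, in lexicographic order, that begins with $(h(c),\varphi(c))$. If there is none, we supply the content of $c$ before $W$.

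Let $B(\xi,i)$ be the set of buckets visited when query $i$ is simulated from $\Delta(\xi,[s])$. Let $F(B,\Delta)$ be the set of $i\in F$ whose simulation from $\Delta$ visits exactly the buckets in $B$. The simulations from $\Delta(\xi,B)$ and $\Delta(\xi,[s])$ coincide until they first request a cell whose bucket is outside $B$. Hence

$$\{i\in F:B(\xi,i)=B\}=F(B,\Delta(\xi,B)),\tag{9}$$

and the two simulations return the same answers on this set.

For a cheap $\xi$, call $i\in F$ *good* if the true execution of query $i$ has both of the following properties:

- No cell $c$ that it reads shares its bucket and fingerprint with a cell of $R(\xi)\setminus\{c\}$.
- The buckets that it visits contain at most $32q$ cells of $R(\xi)$.

The first property fails with probability at most $qs/(16qs)=1/16$ over $h,\varphi$. The expected number of cells in the second is at most $q+s\cdot q/s=2q$, so it also fails with probability at most $1/16$. For a good $i$, the simulation from $\Delta(\xi,[s])$ is the true execution.

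We can therefore fix $h,\varphi$ so that at most $1/8$ of the pairs $(\xi,i)$ with $\xi$ cheap are not good. Then, for at least half of the cheap $\xi$, at most $N/4$ indices are not good.

Take such a $\xi$, and partition $F$ into at most $T$ parts according to $B(\xi,i)$. The parts smaller than $N/(4T)$ contain at most $N/4$ indices in total. The parts in which fewer than half of the indices are good contain at most $N/2$. So some part has at least half of its indices good and has size at least

$$\frac N{4T}\ge4L(5/\alpha)^r.$$

By (9), this part is $F(B,\Delta)$ with $\Delta=\Delta(\xi,B)$. Since it contains a good index, $|\Delta|\le32q$.

The pair $(B,\Delta)$ determines both the set $F'=F(B,\Delta)$ and the simulated answers on it. It thus determines a prediction $g(i)$ of $S_i$ for each $i\in F'$, and $\xi$ belongs to the corresponding event $E$ of Step 3. There are at most $T$ choices of $B$. For each, there are at most $(16q^22^w+1)^{32q}\le2^{256qw}$ choices of $\Delta$, since $q\le2^w$. A union bound with (8) yields

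$$\Pr(W\text{ is cheap})\le2\,T\,2^{256qw}(16/L)^{r/2}\le2e^{r}\,2^{256qw}\,e^{-6r-ry/16}\le e^{-3r},\tag{10}$$

where we used $ry/16\ge AGy/16=256qw$.

*Step 5: counting the windows.* Condition on a first stage in $P_\ell$. Each group is then a uniformly random set of $u$ of the $n$ pairs. For distinct $i,i'\in F$, the numbers $|D_{ij}-D_{i'j}|$ lie in $[0,2]$ and have average at least $\alpha$. The Chernoff bound holds for sampling without replacement [Hoeffding 1963, Thm. 4], so their average on a group is below $\alpha/2$ with probability at most $e^{-u\alpha/16}$. A given window therefore fails to be regular with probability at most

$$LN^2e^{-u\alpha/16}\le e^{11r\ell-14r\ell}\le e^{-3r}.$$

Together with (10), this shows that each window is cheap with probability at most $2e^{-3r}$.

There are at least $n/(2m)$ windows. If $K\le tn$, they make at most $2tm\le s/2$ writes on average, so at least half of them are cheap. Markov's inequality for the fraction of cheap windows proves (7).

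*Step 6: chaining.* Condition on the first two stages, and suppose that none of $P_1,\dots,P_{\ell^*}$ occurs. By (6), a maximal $e^{-\ell}$-separated set of columns has at most $e^{10AG\ell^2}$ elements. Let $\pi_\ell(i)$ be an element of this set nearest to $D_i$, and let $\pi_0(i)=0$. Then $\|D_i-\pi_\ell(i)\|\le e^{-\ell}$ for $0\le\ell\le\ell^*$.

At level $\ell$ there are at most $e^{20AG\ell^2}$ vectors $v=\pi_\ell(i)-\pi_{\ell-1}(i)$. Each has entries in $[-2,2]$ and $\|v\|\le4e^{-\ell}$, so $\sum_jv_j^2\le8ne^{-\ell}$. By Hoeffding's inequality, all of them satisfy

$$\Big|\frac1n\sum_j(2\xi_j-1)v_j\Big|\le\sqrt{\frac{336AG\ell^2e^{-\ell}}n},$$

except with probability $2e^{-AG\ell^2}$. When this holds at every level,

$$\max_i|Z_i-Z_i'|\le e^{-\ell^*}+\sqrt{\frac{336AG}n}\sum_{\ell\ge1}\ell e^{-\ell/2}\le C_1\sqrt{G/n}$$

for an absolute constant $C_1$. Using (7) for the events $P_\ell$, the probability in (4) is at most

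$$\sum_{\ell\ge1}\left(4e^{-3AG\ell}+2e^{-AG\ell^2}\right)\le\tfrac34e^{-G}.$$

This proves (4), and with it the theorem. □

The next theorem shows that every term of the bound is needed, even if the empirical means are replaced by other estimates.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $n\ge1$, $q\ge2$, $w\ge\log_2(n+1)$ and $t\ge2$, there are a set $\mathcal Y$ of $0/1$ vectors and a $(q,w)$-structure for it with $K\le tn$ on every input, such that, for every $\delta\in(0,1/10]$ and every estimator $\hat\mu(Y_1,\dots,Y_n)$, some distribution on $\mathcal Y$ satisfies*

$$\Pr\left(\max_i|\hat\mu_i-\mu_i|\ge c\min\left\{1,\sqrt{\frac{\Phi(t)+\ln(1/\delta)}n}\right\}\right)>\delta.$$

*Proof.* An observation is a point of $[d]$, and there is one coordinate for each subset of $[d]$, indicating whether the point belongs to it. A query thus asks how many inserted points lie in a given subset. We give one structure for each term of $\Phi$. Each splits $[d]$ into blocks of $b$ points and answers a query by adding the contributions of the blocks.

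Tabulating all subsets of a block goes back to [Arlazarov et al. 1970], and keeping recent updates in one word to [Dietz 1989]. A similar use of word packing yields a factor $\sqrt{\log n}$ in [Chan and Pătraşcu 2010].

*Tables.* Use $q$ blocks of size $b=1+\lfloor\log_2t\rfloor$, with a counter for each nonempty subset of each block. An insertion changes $2^{b-1}\le t$ cells, and a query reads at most one cell per block. This gives $d=qb\ge\frac12q\ln(2+t)$, and also $d\ge2q\ge4$.

*Buffered tables.* Use $\lfloor q/2\rfloor$ blocks of size $b=\lfloor\sqrt w\rfloor$. Each block has a table as above and one buffer cell, which holds $b$ counters of $b$ bits. An insertion increments the counter of its point in the buffer. Every $2^b$-th insertion into a block instead adds all pending points, including itself, to the table and clears the buffer.

Each transfer changes fewer than $2^b$ table cells, so $K\le2n$. A query reads the buffer and at most one table cell in each block. This gives $d\ge q\sqrt w/6$.

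*Packed counts.* Put $\lambda=\ln(2+n/(qw))$. If $w<20\lambda$, the first structure already has $d\ge qw/(10\lambda)$. Otherwise, use $p=\lfloor q/2\rfloor$ blocks of size $b=\lfloor w/(20\lambda)\rfloor$, and let $u=\lceil n/p\rceil$.

One cell can store a multiset of at most $u$ points of a block. Indeed, $u/w\le3e^\lambda$, and $b\ln(e(1+u/b))$ increases with $b$, so

$$\ln\binom{u+b}b\le b\ln\big(e(1+u/b)\big)\le\frac w{20\lambda}\big(2\lambda+\ln(80e)\big)\le w\ln2.$$

Each block fills a sequence of such cells in order, at one write per insertion. A query reads each sequence up to its first cell that is not full. At most $n/u\le p$ cells are full in total, so it reads at most $2p\le q$ cells. This gives $d\ge qw/(120\lambda)$.

The best of the three structures has $d\ge\max\{4,\Phi(t)/360\}$. It remains to apply the standard lower bounds for estimating a distribution on $d$ points [Tsybakov 2009, Ch. 2], which we recall.

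Discard a point if necessary so that $d$ is even. For $v\in\{\pm1\}^{d/2}$, let $Q_v$ give masses $(1\pm\eta v_l)/d$ to the two points of the $l$-th pair, where $\eta=\min\{1/2,\sqrt{d/(64n)}\}$. Changing one sign gives Kullback–Leibler divergence at most $8n\eta^2/d\le1/8$ between the laws of the samples. By Pinsker's inequality, for uniform $v$, any guess of a given sign is wrong with probability at least $3/8$. Any guess of $v$ is therefore wrong in at least a quarter of the signs with probability at least $1/6$.

The total variation distance between $Q_v$ and $Q_{v'}$ is $\eta$ times the fraction of signs on which they differ. Estimates of all subset probabilities with error below $\eta/8$ would thus recover more than three quarters of the signs. Consequently, for some $v$,

$$\Pr\left(\max_i|\hat\mu_i-\mu_i|\ge\eta/8\right)\ge1/6>\delta.\tag{11}$$

For the term in $\delta$, take the two distributions with masses $(1\pm\eta')/2$ on two fixed points, where $\eta'=\min\{1/2,\sqrt{\ln(1/(5\delta))/(4n)}\}$. Their divergence is at most $4\eta'^2$. By the Bretagnolle–Huber inequality, under one of them the error is at least $\eta'/2$ with probability at least $\frac14e^{-4n\eta'^2}>\delta$. Since $\ln(1/(5\delta))\ge0.3\ln(1/\delta)$, the larger of $\eta/8$ and $\eta'/2$ gives the theorem. □

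**Corollary 3.** *Let $q\ge2$, $t\ge2$ and $w\ge\log_2(n+1)$. Let $V$ be the supremum of the VC dimensions of the families of $0/1$ estimators that have a $(q,w)$-structure with $K\le tn$ on every input. Then $\min\{V,n\}=\Theta(\min\{\Phi(t),n\})$, with absolute constants.*

*Proof.* The structures of Theorem 2 give $V\ge\Phi(t)/360$. Conversely, if a family shatters $d\ge2$ observations, then (11) applies to its empirical means, for a distribution supported on those observations. Comparing with Theorem 1 at $\delta=1/10$ gives $\min\{d,n\}=O(\Phi(t))$. □

The constant in Theorem 1 is large and has not been optimized, so the theorem settles the order of the error and is not a numerical substitute for the bound based on $K_a$. Its proof needs exact answers and does not cover approximate sketches. Tightness is proved for $q\ge2$ only; for the plain array of counters, the sparsity bounds cited in the introduction need no term in $\sqrt w$.

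## References

Arlazarov, V. L., Dinic, E. A., Kronrod, M. A., and Faradžev, I. A. (1970). On economical construction of the transitive closure of a directed graph. *Soviet Mathematics Doklady*, 11:1209–1210.

Blanchard, M. and Voráček, V. (2024). Tight bounds for local Glivenko-Cantelli. In *Algorithmic Learning Theory*. arXiv:2308.01896.

Chan, T. M. and Pătraşcu, M. (2010). Counting inversions, offline orthogonal range counting, and related problems. In *ACM-SIAM Symposium on Discrete Algorithms*.

Cohen, D. and Kontorovich, A. (2023). Local Glivenko-Cantelli. In *Conference on Learning Theory*. arXiv:2209.04054.

Dietz, P. F. (1989). Optimal algorithms for list indexing and subset rank. In *Workshop on Algorithms and Data Structures*.

Dudley, R. M. (1978). Central limit theorems for empirical measures. *Annals of Probability*, 6(6):899–929.

Ferber, A., Jain, V., and Zhao, Y. (2022). On the number of Hadamard matrices via anti-concentration. *Combinatorics, Probability and Computing*, 31(3):455–477.

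Fredman, M. L. and Saks, M. E. (1989). The cell probe complexity of dynamic data structures. In *ACM Symposium on Theory of Computing*.

Halász, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica*, 8:197–211.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30.

Larsen, K. G. (2014). On range searching in the group model and combinatorial discrepancy. *SIAM Journal on Computing*, 43(2):673–686.

Miltersen, P. B., Nisan, N., Safra, S., and Wigderson, A. (1998). On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 57(1):37–49.

Pătraşcu, M. and Thorup, M. (2006). Higher lower bounds for near-neighbor and further rich problems. In *IEEE Symposium on Foundations of Computer Science*.

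Pellegrina, L. and Vandin, F. (2023). SILVAN: Estimating betweenness centralities with progressive sampling and non-uniform Rademacher bounds. *ACM Transactions on Knowledge Discovery from Data*, 18(3):1–55.

Ribeiro, V. M. and Vignatti, A. L. A concentration inequality for multiple means based on a polynomial-time computable metric. Federal University of Paraná.

Riondato, M. and Kornaropoulos, E. M. (2016). Fast approximation of betweenness centrality through sampling. *Data Mining and Knowledge Discovery*, 30(2):438–475.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vapnik, V. N. and Chervonenkis, A. Y. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2):264–280.

Yao, A. C. (1981). Should tables be sorted? *Journal of the ACM*, 28(3):615–628.
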